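# Randomization Unbound

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian agent with a known horizon gains nothing by tossing coins. Arumugam, Xu, and Van Roy (2024) proposed that an agent with unlimited knowledge to acquire may nevertheless have to randomize between exploration and exploitation forever. Can this happen? We prove that it cannot in any noiseless bandit, including theirs, and that it can once exploitation yields information. For every discount factor and every $p\in(0,1)$, we construct a bandit in which exploiting with probability $p$ forever is optimal, and is essentially the only optimal behavior. We then determine what an undiscounted agent loses by refusing to randomize. Even with rewards in $[0,1]$, a randomized policy can be within $o(1)$ of the Bayes-optimal return at horizon $T$ while every deterministic policy falls about $T^{1/3}$ behind infinitely often. The exponent $1/3$ is sharp.

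## 1 Introduction

Picture a student working through an endless book of exercises. Each morning she hands in one solution. A correct solution earns a fee that grows with its difficulty, even if she has submitted it before, and an incorrect one is fined. She knows all the odds, but not how long the lessons will last. Could she ever be *required* to toss a coin when deciding whether to attempt something new?

The usual answer is no. A randomized policy earns an average of what deterministic policies earn, so one of those does at least as well. This argument, however, treats one horizon at a time. Arumugam, Xu, and Van Roy (2024) compare policies at all long horizons. They argue that, with unbounded rewards, an optimal agent may need to mix exploration with exploitation at a rate that never tapers. Their evidence is a digit-guessing bandit in which they rule out both always exploring and ceasing to explore. This leaves open whether an optimal policy exists there, and whether any environment has the property they describe.

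We settle the second question. If resubmitting an old solution teaches the student nothing, she never needs to resume exploring after she has exploited. If the teacher occasionally drops a hint while marking an old solution, then any constant exploitation probability can be forced on her. The coin serves to spread large investments in knowledge over time, so that no horizon is likely to arrive between an investment and its repayment. The same effect makes randomization valuable with rewards in $[0,1]$, and we find its largest possible value up to logarithmic factors.

Section 2 sets up the problem and Section 3 states the results. Section 4 discusses earlier work and agent design. All proofs are in the appendix.

## 2 Problem Formulation

A **bandit environment** has a countable action set and reward vectors $R_1,R_2,\dots$ that are iid conditioned on a random parameter $\theta$. In period $t\ge0$, having observed the history $H_t$ of actions and rewards, the agent selects $A_t$ and receives $R_{t+1,A_t}$. The bandit is **noiseless** if $R_1=R_2=\cdots$.

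A **policy** selects actions using the history and an independent random seed. It is **deterministic** if it ignores the seed. A deterministic policy may still use the clock and any randomness in its observations. We consider only policies whose reward in each period is integrable. For a discount factor $\gamma\in(0,1]$, let

$$
V_\pi^T=\mathbb E_\pi\Big[\sum_{t=0}^{T-1}\gamma^tR_{t+1,A_t}\Big],\qquad V_*^T=\sup_\pi V_\pi^T,\qquad \Delta_\pi^T=V_*^T-V_\pi^T .
$$

The **gap** $\Delta_\pi^T$ compares $\pi$ with a Bayes-optimal agent that is told the horizon. Following Arumugam et al. (2024), we call $\pi$ discounted-overtaking optimal, or simply **optimal**, if

$$
\liminf_{T\to\infty}\,(V_\pi^T-V_{\pi'}^T)\ge0\quad\text{for every policy }\pi'.
$$

A policy whose gap tends to zero is optimal.

An agent **exploits** when it repeats an action whose posterior mean is highest among those it has already selected. Otherwise it **explores**. We write $p_t$ for the probability of exploiting given $H_t$.

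## 3 When Randomized Exploration Is Necessary

We begin with an obstruction that holds for every discount factor, even when returns diverge.

**Theorem 1.** *Let $\pi$ be optimal in a noiseless bandit. Then the policy that follows $\pi$ until it first repeats an action, and then selects that action forever, is also optimal.*

Thus a noiseless bandit either has no optimal policy or has one that never explores after exploiting. The digit-guessing bandit of Arumugam et al. is noiseless, so it cannot force the behavior they propose. Our example keeps its curriculum of increasingly valuable guesses and adds hints.

**Example 1.** A *string* is a finite binary word that starts with 1. The actions, or *nodes*, are the strings that also end with 1. They form a tree with root $o=1$, in which the children of $u$ are $u0^{k-1}1$ for $k\ge1$.

The root is *sound*. Every other node $w$ is independently *sound*, *quiet*, or *loud*, with odds $1:\epsilon_w:\epsilon_w$, where $\sum_w\epsilon_w<\infty$. Quiet and loud nodes are *flawed*. These types make up $\theta$. Selecting $w$ has one of three outcomes.

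- All nodes on the path from $o$ to $w$ are sound. Then each loud child $v$ of $w$ independently *rings* with probability $1-\delta_v$. The reward is $r_w\pm\iota(Z)$ with a fair random sign. Here $Z$ is the set of children that rang, and $\iota$ is a fixed injection from finite sets of nodes into $[0,1]$ with $\iota(\emptyset)=0$.
- The first flawed node on the path is $w$. The reward is $-c_w$ if $w$ is quiet and $-d_w$ if $w$ is loud.
- The first flawed node is a proper ancestor $v$. The reward is $-M_w-|v|$.

The *coin policy* $\pi^p$ first selects the root. Afterwards, let $u$ be the last node it found to be sound, and suppose it has selected $u$ exactly $k$ times. It repeats $u$ with probability $p$ and otherwise tries $u0^{k-1}1$. If that child is known to be flawed, it repeats $u$.

Let $F$ be the event that no node is flawed. Record a policy's behavior as a string, with 1 for exploration and 0 for exploitation. Let $Q_\pi(y)$ be the probability, given $F$, that this string begins with $y$. Let $P(y)$ be the corresponding probability when the symbols after the first are independent and equal 0 with probability $p$.

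**Theorem 2.** *Fix $\gamma\in(0,1]$, $p,\eta\in(0,1)$, and a function $\omega(T)\to\infty$. The parameters of Example 1 can be chosen so that $\mathbb P(F)\ge1-\eta$ and the following hold.*

1. *The gap of $\pi^p$ tends to zero, so $\pi^p$ is optimal. Almost surely, $p_t=p$ in all but finitely many periods. After the first period, each of its exploratory actions has strictly lower expected reward than exploiting.*
2. *Every optimal policy $\pi$ satisfies, for all sufficiently large $T$,*
$$
Q_\pi(y)\le\omega(T)\,P(y)\quad\text{for every string $y$ of length $T$.}
$$
*Consequently, with $\mathrm{kl}$ the relative entropy between Bernoulli distributions,*
$$
\mathbb E_\pi\Big[\sum_{t=1}^{T-1}\mathrm{kl}(p_t\,\|\,p)\;\Big|\;F\Big]\le\log\omega(T).
$$

The function $\omega$ may grow as slowly as we like. For instance, we can require that on $F$ every optimal agent has $|p_t-p|>0.01$ in only $O(\log\log T)$ of the first $T$ periods, in expectation. Neither a deterministic schedule with the right exploration frequency nor a policy that tapers is then optimal.

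For $\gamma<1$, the rewards are unbounded and each exploration sacrifices at least $1/2$ in expected immediate reward. For $\gamma=1$, the mean rewards are bounded above and only the penalties are unbounded.

The allowance $\omega$ cannot be replaced by a constant in any environment.

**Theorem 3.** *If a bandit has an optimal policy, then it has one for which $p_t\in\{0,1\}$ on a fixed infinite set of periods.*

We next ask how much is lost by never randomizing. The loss can be large even in the traditional setting of bounded rewards.

**Theorem 4.** *Let $\gamma=1$ and $\beta\in[0,1)$. There is a noiseless bandit with rewards in $[0,1]$ in which some policy has gap $o(T^\beta)$, while every deterministic policy $\pi$ satisfies*
$$
\limsup_{T\to\infty}\ \frac{\Delta_\pi^T}{T^{(1+2\beta)/3}/\log^3T}=\infty .
$$

For $\beta=0$, an optimal policy exists, and every deterministic policy trails it by at least $T^{1/3}/\log^3T$ infinitely often. This is consistent with Theorem 1, because here the agent randomizes over *what* to explore. No environment with bounded rewards has a larger exponent.

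**Theorem 5.** *Let $\gamma=1$ and $\beta\in[0,1)$, and consider any bandit with $V_*^T=O(T)$. If some policy has gap $O(T^\beta)$, then some deterministic policy has gap $O\big(T^{(1+2\beta)/3}\sqrt{\log T}\big)$.*

## 4 Discussion

Our results concern both the persistence of exploration and the need to randomize it. We review earlier work on each and then turn to agent design.

### 4.1 Prior Work

Arumugam et al. (2024) is the closest work. The question, the optimality criterion, and the idea of a curriculum enforced by costly wrong guesses are theirs. We do not address their conjecture on finite-horizon exploitation probabilities in the digit-guessing bandit. Xu, Zhu, and Van Roy (2026) construct bandits in which useful information can be acquired at a linear rate, but do not study whether optimality requires randomization.

Discounted Bayesian agents may stop learning (Rothschild, 1974). Rosenberg, Solan, and Vieille (2010) bound the total immediate reward that an optimal discounted agent sacrifices to experiment. In Theorem 2 with $\gamma<1$, unbounded rewards allow this sacrifice to grow at least linearly.

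Deterministic *stationary* policies can be inadequate when total rewards are infinite (Ornstein, 1969). Our results also exclude deterministic policies with arbitrary memory. Main and Randour (2025) show that randomization can be needed for lexicographic objectives with infinite expectations. In the other direction, Venel and Ziliotto (2016) show that pure strategies suffice for the uniform value of finite partially observable decision processes, which measures returns at scale $T$. Theorems 4 and 5 concern finer scales.

Randomizing the time of an investment is a familiar hedge against an unknown horizon in ski rental (Karlin et al., 1994; Lotker et al., 2012). There it improves a competitive ratio, whereas here it drives the entire gap to zero. The proof of Theorem 2 uses the distinction between thrifty and equalizing strategies of Dubins and Savage (1965). It also designs rewards from a prescribed value function, in the spirit of Boldrin and Montrucchio (1986) and of reward shaping (Ng et al., 1999).

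### 4.2 Towards Practical Agent Design

Theorem 1 suggests checking whether deploying the current best action produces information. In a noiseless bandit it does not, and overtaking optimality cannot require perpetual mixing. Theorem 5 shows that there is always a way to fix the seed of a near-optimal agent at sublinear cost.

Our examples are constructed, and we do not claim that they are typical. They use correlated actions and discrete feedback, and Theorem 2 relies on exact indifference between exploring and exploiting. When $\gamma<1$, the optimal value in Theorem 2 is finite and deterministic policies can come arbitrarily close to it. We leave open whether the separations persist with independent actions or continuous noise.

## 5 Conclusion

An optimal Bayesian agent can be forced to randomize between exploration and exploitation forever, at any prescribed rate. Unbounded rewards do not achieve this in a noiseless bandit, but rare hints from exploitation make it possible. Without discounting, even bounded rewards can make randomization necessary. When the randomized gap vanishes, the worst-case price of determinism is $T^{1/3}$ up to logarithmic factors.

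## Appendix A: Analysis

The undiscounted constructions use a concave function and its curvature,
$$
L(t)=\int_0^t\frac{ds}{\log(e+s)},\qquad \kappa(t)=-L''(t)=\frac1{(e+t)\log^2(e+t)} .
$$
Let $\Lambda_z$ be the tangent to $L$ at $z$, and put $\psi(z,t)=\Lambda_z(t)-L(t)$. Then $\psi(z,t)$ increases strictly as $z$ moves away from $t$, and
$$
\tfrac12\kappa(z\vee t)(z-t)^2\le\psi(z,t)\le\tfrac12\kappa(z\wedge t)(z-t)^2. \tag{1}
$$
We write $\asymp$ for equality up to positive constant factors.

### A.1 Proof of Theorem 1

Fix $s$, and let $\mathcal B$ be the event that the first repetition occurs in period $s$. Put
$$
f(m)=\mathbb E\Big[\mathbf 1_{\mathcal B}\sum_{i<m}\gamma^iR_{s+i+1,A_{s+i}}\Big],\qquad r=f(1).
$$
On $\mathcal B$, the reward in period $s$ is known in advance. A policy can therefore duplicate that period, or delete it, and then continue to simulate $\pi$. Duplication replaces $f(m+1)$ by $r+\gamma f(m)$. Deletion replaces $f(m)$ by $(f(m+1)-r)/\gamma$. Optimality against both alternatives gives
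$$
f(m+1)-r-\gamma f(m)\to0 .
$$

If $\gamma<1$, it follows that $f(m)\to r/(1-\gamma)$. Consider the policy that, on $\mathcal B$, switches to $A_s$ forever in period $s+m$. Optimality against it gives $f(m)+\gamma^mr/(1-\gamma)\le r/(1-\gamma)$.

If $\gamma=1$, then $f(m)/m\to r$. Optimality against the policy that, on $\mathcal B$, repeats $A_{s+i}$ forever gives $f(i+1)-f(i)\le r$.

In both cases $f(m)\le r\sum_{i<m}\gamma^i$ for every $m$. Take $m=T-s$, multiply by $\gamma^s$, and sum over $s<T$. This shows that the policy in the theorem earns at least $V_\pi^T$ at every horizon. ∎

### A.2 Proof of Theorem 2

We may assume $1\le\omega(n)\le n^2$. Steps 1 and 2 turn a prescribed potential into a bandit. Steps 3 to 5 choose the potential and identify the optimal policies.

#### Step 1: Parameters

Suppose we have numbers $r_u\ge-1$ and $W(u,j)$, for nodes $u$ and integers $j\ge0$, with two properties.

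- **(D1)** $W(u,j)=r_u+\gamma W(u,j+1)$, and $0\le W(u,0)<W(u,1)<\cdots$.
- **(D2)** If $w=u0^{k-1}1$, then $r_w>r_u$ and $W(w,1)>W(u,k+1)$.

Every string has the form $x=u0^{j-1}$ for a unique node $u$, its *last node*. Write $W(x)=W(u,j)$. This quantity increases when $x$ is extended.

For $w=u0^{k-1}1$, put $U=W(u,k)$ and $B=W(w,0)-U$. By (D1) and (D2), $B>0$. Choose $\rho$ and then $\delta=\delta_w\in(0,1)$ so that
$$
0<\rho<\min\{B,\ W(u,k+1)-U,\ r_w-r_u\},\qquad \rho(\delta^{-1}-1)>3\big(U-W(u,0)\big). \tag{2}
$$
With $\epsilon=\epsilon_w$, set
$$
c_w=\frac{B-\rho}{\epsilon}-(1-\gamma)U,\qquad d_w=\frac{\rho\,\delta^{-k}}{\epsilon}-(1-\gamma)U .
$$
Take $\epsilon\le\eta4^{-|w|}$ so small that $c_w,d_w>2+|r_w|$ and
$$
2\epsilon\,\big(W(w,1)-U\big)\le\tfrac12\big(W(w,1)-W(u,k+1)\big). \tag{3}
$$
Finally take $M_w>c_w+d_w$. If $u\ne o$, also require
$$
|r_w|-\epsilon_uM_w/3\le-1-W(w,1). \tag{4}
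$$

Let $N$ be the number of flawed nodes. Then $\mathbb EN\le2\sum_w\epsilon_w\le\eta$, so $\mathbb P(F)\ge1-\eta$. By independence, $\mathbb E\,p^{-N}<\infty$.

#### Step 2: Actions that preserve the potential

Each reward identifies the first flawed node on the selected path or, if there is none, the children that rang. The likelihood factors over nodes, so their types remain independent under the posterior.

Let $G_t$ be the set of nodes known to be sound. It is finite and closed under ancestors. Let $j_u$ count the selections of $u$ so far. Call a child $w$ of $u\in G_t$ *open* if it is not known to be sound or flawed. Its posterior odds are $1:\epsilon_w:\epsilon_w\delta_w^{j_u}$. Define
$$
\Phi_t=\max_{u\in G_t}W(u,j_u),\qquad S_t=\Phi_t-\mathbb E[R_{t+1,A_t}+\gamma\Phi_{t+1}\mid H_t,A_t].
$$
There are four kinds of action.

**(a) A node $u\in G_t$.** Here $S_t=\Phi_t-r_u-\gamma\max\{\Phi_t,W(u,j_u+1)\}$. By (D1), this is zero if $\Phi_t=W(u,j_u)$ and positive otherwise.

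**(b) An open child $w=u0^{k-1}1$.** Write $j=j_u$. Substituting $c_w$ and $d_w$ gives
$$
(1+\epsilon+\epsilon\delta^j)S_t=\mu(\Phi_t-U)-\gamma\big(\Phi_t-W(w,1)\big)^++\rho(\delta^{j-k}-1),
$$
where $\mu=1+(1-\gamma)\epsilon(1+\delta^j)\in[1,3]$. The right side is nondecreasing in $\Phi_t$, and strictly increasing below $W(w,1)$. Also $\Phi_t\ge W(u,j)$. If $j<k$, the right side is already positive at $\Phi_t=W(u,0)$, by (2). If $j>k$, it is already positive at $\Phi_t=W(u,k+1)$, again by (2). If $j=k$, it is nonnegative and vanishes exactly when $\Phi_t=U$.

**(c) A node known to be flawed.** The reward is below $-2$ and the potential is unchanged, so $S_t>0$.

**(d) A node $w$ whose parent $u$ is not in $G_t$.** The parent is flawed with posterior probability at least $\epsilon_u/3$. By (4), the expected reward is at most $-1-W(w,1)$. Since $\Phi_{t+1}\le\Phi_t+W(w,1)$, we get $S_t\ge1$.

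Thus $S_t\ge0$. Since also $\Phi_t\ge0$, both are integrable by induction. Telescoping gives
$$
V_\pi^T=\Phi_0-\gamma^T\,\mathbb E\Phi_T-\sum_{t<T}\gamma^t\,\mathbb ES_t. \tag{5}
$$

Call a policy *thrifty* if every $S_t$ vanishes almost surely. A thrifty policy first selects the root. By induction, its most recently discovered sound node $u$ uniquely attains $\Phi_t$. Its only options are to repeat $u$, which is exploitation, or to try $u0^{j_u-1}1$ if that child is open, which is exploration. In particular, $\pi^p$ is thrifty.

Both options have $S_t=0$, and exploration fails with probability at most $2\epsilon$. By (3), exploring $w$ therefore sacrifices at least
$$
\tfrac\gamma2\big(W(w,1)-W(u,k+1)\big)>0 \tag{6}
$$
in expected immediate reward.

The *record* $X$ of a thrifty policy gains a 0 for each repetition and a 1 for each first selection of a sound node. Failed explorations, of which there are at most $N$, add nothing. The potential equals $W$ of the current record. Hence $\Phi_T\le W(X_{1:T})$, with equality on $F$.

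Under $\pi^p$ and given $\theta$, the symbol after $x$ is a coin toss unless $x1$ is flawed, in which case it is 0. Therefore
$$
\mathbb P_{\pi^p}(X_{1:T}=x)\le\mathbb E[p^{-N}]\,P(x). \tag{7}
$$
Also, $p_t\ne p$ in at most $N+1$ periods.

On $F$, the history of a thrifty policy is determined by its record, whose conditional law is $Q_\pi$. The entropy bound in the theorem thus follows from the bound on $Q_\pi$ by the chain rule. It remains to choose $W$ so that $\pi^p$ has vanishing gap, and so that every optimal policy is thrifty and satisfies the bound on $Q_\pi$.

#### Step 3: The case $\gamma<1$

For each string $y$, let $T_y$ be one plus the integer that $y$ represents in binary. These times are distinct and satisfy $T_y>|y|$. For $w=u0^{k-1}1$, put
$$
D(w)=\sum_y\frac{p^{-(|w|-T_y)/2}}{\omega(|y|)\,P(y)},
$$
where the sum is over prefixes $y$ of $w$ with $|u|<T_y\le|w|$. Define
$$
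q_o=0,\quad q_w=q_u+\gamma^{-k-1}+\gamma^{-|w|}D(w),\qquad r_u=(1-\gamma)q_u,\quad W(u,j)=q_u+\gamma^{-j}.
$$
Then (D1) and (D2) hold, and (6) is at least $1/2$. If $x$ has length $T$ and last node $u$, then
$$
\gamma^TW(x)=\gamma^{|u|-1}+\sum_v\gamma^{T-|v|}\big(\gamma^{|v^-|-1}+D(v)\big). \tag{8}
$$
Here $v$ ranges over the non-root nodes that are prefixes of $x$, and $v^-$ is the parent of $v$.

Under $P$, the position of the most recent 1 tends to infinity almost surely. Moreover,
$$
\mathbb E_P\big[\mathbf 1\{x_t=1\}D(x_{1:t})\big]\le\sum_{y:\,T_y\le t}\frac{p^{(t-T_y)/2}}{\omega(|y|)}\to0,
$$
because the term for $y$ requires the prefix $y$ and zeros in positions $T_y,\dots,t-1$. Convolution with $(\gamma^i)_{i\ge0}$ preserves convergence to zero, so the $P$-expectation of (8) tends to zero. By (5) and (7), $V^T_{\pi^p}\to\Phi_0$. Since (5) also gives $V_*^T\le\Phi_0$, the gap of $\pi^p$ vanishes.

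Now let $\pi$ be optimal. By (5), it is thrifty and $\zeta_T:=\gamma^T\mathbb E_{Q_\pi}W(x_{1:T})\to0$. The first term of (8) then shows that $x$ has infinitely many ones, $Q_\pi$-almost surely.

Suppose $x$ begins with $y$, and its first 1 at or after position $T_y$ is at position $t$. Then
$$
\gamma^tW(x_{1:t})\ge D(x_{1:t})\ge\frac{p^{-(t-T_y)/2}}{\omega(|y|)P(y)}.
$$
Apply Markov's inequality and sum over $t$:
$$
Q_\pi(y)\le\omega(|y|)P(y)\sum_{t\ge T_y}p^{(t-T_y)/2}\zeta_t .
$$
The last sum is at most one for all sufficiently long $y$. This completes the case $\gamma<1$.

#### Step 4: The potential for $\gamma=1$

We will assign each node a point $z_u$ and set
$$
r_u=-L'(z_u),\qquad W(u,j)=\Lambda_{z_u}(|u|+j-1).
$$
Then (D1) holds. If $x$ has length $T$ and last node $u$, then $W(x)-L(T)=\psi(z_u,T)\ge0$.

Let $b=5/\min\{p,1-p\}$. For a string $y$ of length $n$, put
$$
h_y=n\sqrt{\frac{b^n}{\omega(n)P(y)}},\qquad\text{so that}\qquad b^{n/2}\le h_y\le n\,b^n5^{-n/2}.
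$$
For each sufficiently large $n$, we can place disjoint half-open intervals $I_y\subset(2b^n,3b^n]$ of lengths $h_y$, one for each string of length $n$. Shorter strings get no interval. Note that
$$
\kappa(t)\,h_y^2\asymp\frac1{\omega(n)P(y)}\qquad\text{when }t\asymp b^n. \tag{9}
$$

Put $k_o=1$ and $k_v=|v|-|v^-|$. Let $m_u$ be the maximum of $|v|+C_0k_v^4$ over the nodes $v$ on the path to $u$, where $C_0$ is a large constant. If $m_u\in I_y$ for a prefix $y$ of $u$, let $\bar m_u$ be the right endpoint of $I_y$. Otherwise let $\bar m_u=m_u$. Set
$$
z_u=\bar m_u+1-2^{-|u|}.
$$
Then $z_u$ increases strictly along paths, and $|u|\le z_u=O(|u|^4)$.

*Verification of (D2).* We need $\psi(z_w,|w|)>\psi(z_u,|w|)$. This is immediate if $z_u\ge|w|$. Otherwise, (1) gives $\psi(z_u,|w|)\le\frac12\kappa(|u|)k^2$. The formula for $\kappa$ shows that $\kappa(s+x)\ge c\,\kappa(s)x^{-3/2}$ for $s\ge0$ and $x\ge1$, with an absolute constant $c>0$. Hence
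$$
\psi(z_w,|w|)\ge\tfrac12\kappa(|u|+2C_0k^4)\,C_0^2k^8\ge\tfrac12\kappa(|u|)k^2\cdot c\sqrt{C_0/8},
$$
which suffices for large $C_0$.

*Under $P$, the potential stays close to $L$.* We claim that
$$
\mathbb E_P[W(x_{1:T})-L(T)]\to0. \tag{10}
$$
A run of more than $T^{1/20}$ zeros has probability at most $Tp^{T^{1/20}}$, and $\psi(z_u,T)$ is bounded by a polynomial in $T$. Such strings contribute $o(1)$.

For the remaining strings and large $T$, we have $|m_u-T|\le T^{1/4}$. If $\bar m_u=m_u$, then (1) gives $\psi(z_u,T)=O(T^{-1/2})$. Otherwise $x$ has a prefix $y$ whose interval meets $[T-T^{1/4},T+T^{1/4}]$. Then $T\asymp b^{|y|}$ and $h_y$ is at least of order $\sqrt T$, so there are at most two such $y$. By (1) and (9), each contributes at most $P(y)\cdot O\big(1/(\omega(|y|)P(y))\big)=o(1)$. This proves (10).

*Staying close to $L$ forces the bound on $Q$.* Let $y$ be long, and now let $T_y$ be an integer nearest the midpoint of $I_y$. Let $x$ extend $y$, with length $T_y$ and last node $u$. If $u$ extends $y$, then $\bar m_u$ is not interior to $I_y$. If it does not, then $z_u=O(|y|^4)$ lies to the left of $I_y$. Either way $|z_u-T_y|\ge h_y/3$. By (1) and (9), there is a constant $C$ such that, for every law $Q$,
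$$
Q(y)\le C\,\omega(|y|)P(y)\;\mathbb E_Q[W(x_{1:T_y})-L(T_y)]. \tag{11}
$$

#### Step 5: Optimality for $\gamma=1$

We show that every policy satisfies, for all $s\le T$,
$$
\Phi_0-V_\pi^T\ge\sum_{t<s}\mathbb ES_t+\mathbb E\,L\big((T-s-N)^+\big). \tag{12}
$$

Write $\ell_u=-r_u\in(0,1]$, and assign a charge to each period in $[s,T)$. An action of kind (a), (c), or (d) is charged minus its posterior mean reward. An action of kind (b) is charged nothing if it fails. If it succeeds, it is charged
$$
\ell_w+\epsilon c_w+\epsilon\delta^jd_w=W(w,1)-U+\rho(\delta^{j-k}-1).
$$
Success has probability $1/(1+\epsilon+\epsilon\delta^j)$, so in every case the expected charge is minus the expected reward. By (5) at horizon $s$, it suffices to show on each sample path that $\Phi_s$ plus the total charge is at least $L((T-s-N)^+)$.

Fix a sample path. Let $u^*$ minimize $\ell_u$ over $G_T$, and put $\lambda=\ell_{u^*}$. Call a period *paid* unless it is a failure of kind (b). At most $N$ periods are unpaid, and each paid period is charged at least $\lambda$. Let $Y_t$ be $\Phi_s$ plus the sum of $(\text{charge}-\lambda)$ over the paid periods in $[s,t)$. It is nonnegative and nondecreasing. We claim that
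$$
Y_t\ge K(v,j_v)\quad\text{for all }v\in G_t,\qquad\text{where }K(v,j)=W(v,j)-\lambda(|v|+j-1).
$$

This holds at $t=s$. Selecting $v\in G_t$ raises both sides by $\ell_v-\lambda$. An action $w$ of kind (d) makes $Y_{t+1}\ge W(w,1)$, which covers every node it adds. A success of kind (b) gives
$$
Y_{t+1}\ge K(w,1)+(j-k)(\ell_u-\lambda)+\rho(\delta^{j-k}-1).
$$
The last two terms have a nonnegative sum. For $j>k$, this follows from $\rho<\ell_u-\ell_w\le\ell_u-\lambda$. For $j<k$, it follows from (2) and $U-W(u,0)=k\ell_u$. The claim follows by induction.

Now $K(u^*,j)=\Lambda_{z_{u^*}}(0)$ for every $j$. If $n$ periods are paid, then $\Phi_s$ plus the total charge equals $Y_T+\lambda n\ge\Lambda_{z_{u^*}}(n)\ge L(n)$. This proves (12).

For fixed $s$, dominated convergence gives $\mathbb E\,L((T-s-N)^+)=L(T)-o(1)$. Taking $s=0$ shows that $V_*^T\le\Phi_0-L(T)+o(1)$. By (5), (7), and (10), the coin policy attains this bound, so its gap vanishes.

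An optimal $\pi$ must also attain the bound. By (12) it is thrifty, and then (5) gives $\mathbb E\Phi_T\le L(T)+o(1)$. For a thrifty policy $\Phi_T\ge L((T-N)^+)$, so the complement of $F$ contributes at least $-o(1)$ to $\mathbb E[\Phi_T-L(T)]$. Hence $\mathbb E_{Q_\pi}[W(x_{1:T})-L(T)]\to0$, and (11) completes the proof. ∎

### A.3 Proof of Theorem 3

Let $\pi$ be optimal, described by its action probabilities given the history. Let $\hat p_t\in\{0,1\}$ be an integer nearest to $p_t$, so that $2p_t-\hat p_t\in[0,1]$.

For $\sigma\in\{0,1\}^{\mathbb Z_{\ge0}}$, let $\pi^\sigma$ exploit with probability $\hat p_t$ if $\sigma_t=1$, and with probability $2p_t-\hat p_t$ otherwise. Conditional on exploiting or exploring, it selects actions as $\pi$ does. Its action probabilities are at most twice those of $\pi$, so its rewards are integrable.

Drawing the $\sigma_t$ as independent fair bits reproduces $\pi$. Thus $D_T(\sigma)=V^T_{\pi^\sigma}-V_\pi^T$ has mean zero. It depends only on $\sigma_0,\dots,\sigma_{T-1}$.

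Conditioning $\sigma$ on an event $\mathcal B$ of positive probability defines a policy, so $\limsup_T\mathbb E[D_T\mathbf 1_{\mathcal B}]\le0$. Applying this to the complement as well gives $\mathbb E[D_T\mathbf 1_{\mathcal B}]\to0$ for every $\mathcal B$. The Vitali–Hahn–Saks theorem (Dunford and Schwartz, 1958, III.7.2) states that such convergence on every event implies $\sup_T|\mathbb E[D_T\mathbf 1_{\mathcal B}]|\to0$ as $\mathbb P(\mathcal B)\to0$.

Optimality also gives $\limsup_TD_T(\sigma)\le0$ for each $\sigma$. So $\mathbb P(D_T>\varepsilon)\to0$ for every $\varepsilon>0$, and
$$
\mathbb E|D_T|=2\,\mathbb ED_T^+\le2\varepsilon+2\,\mathbb E[D_T\mathbf 1\{D_T>\varepsilon\}]=2\varepsilon+o(1).
$$
Hence $\mathbb E|D_T|\to0$.

Choose $t_1<t_2<\cdots$ with $\mathbb E|D_T|\le4^{-i}$ for all $T>t_i$. Fix every $\sigma_{t_i}=1$ and leave the other bits random. For $t_i<T\le t_{i+1}$, this conditions $D_T$ on an event of probability $2^{-i}$. The resulting return therefore differs from $V_\pi^T$ by at most $2^{-i}$. The new policy is optimal, and its exploitation probability is 0 or 1 in each period $t_i$. ∎

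### A.4 Proof of Theorem 4

**The environment.** Recursively choose powers of two $s_i$ and integers $M_i$, and put
$$
h_i=2\big\lceil M_i^{(2+\beta)/(1-\beta)}\big\rceil,\qquad t_i=M_ih_i .
$$
Take $M_i$ so large that $\log t_i\ge i\,2^{4s_i}$, and take $s_{i+1}>2t_i$. Divide $[t_i,2t_i]$ into consecutive intervals $I_{i1},\dots,I_{iM_i}$ of length $h_i$. The quantity $d_i=\kappa(t_i)h_i^2$ satisfies
$$
d_i\asymp\frac{t_i^{(1+2\beta)/3}}{\log^2t_i},\qquad \frac{d_i}{M_i}\asymp\frac{t_i^\beta}{\log^2t_i}.
$$

Build a tree in which each node at depth $s_i-1$ has $M_i$ children, labeled $1,\dots,M_i$, and every other node has one child. Write $|v|$ for the depth of $v$.

An infinite ray has labels $j_1,j_2,\dots$. Associate with it a function $W$ that equals $L$ except on the intervals $I_{ij_i}$. On each of these, $W$ is the minimum of the tangents to $L$ at the two endpoints. Then $W$ is increasing and concave, and $W\ge L$.

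For a non-root node $v$, the restriction of $W$ to $[0,|v|]$ is the same for all rays through $v$. Define
$$
\ell_v=W(|v|)-W(|v|-1)\in(0,1],\qquad \Gamma_v(t)=W(|v|)+\ell_v(t-|v|).
$$
By concavity, $\Gamma_v(t)\ge W(t)\ge L(t)$ for every integer $t\ge0$ and every ray through $v$.

Each non-root node has an independent fair secret bit $\xi_v\in\{0,1\}$. An action names a non-root node $v$ and guesses the bits of its proper non-root ancestors. If the first wrong guess is at depth $n$, the reward is $2^{-n-1}$. If no guess is wrong, the reward is $1-(\ell_v+2^{-|v|}\xi_v)/16$. This bandit is noiseless, with rewards in $[0,1]$. Call $16(1-\text{reward})$ the *loss*.

**A lower bound for every policy.** Let $G_T$ be the set of non-root nodes whose bits are known after $T$ periods. It contains the non-root ancestors of its members, and the other bits remain independent and fair. There are three possibilities in each period.

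- The action contradicts a known bit, or names a node $v$ whose bit is known. It reveals nothing, and its loss is at least $12$ or at least $\ell_v$, respectively.
- It agrees with the known bits, and only $\xi_v$ is unknown on its path. It reveals $\xi_v$ at expected loss $\ell_v+2^{-|v|-1}$.
- It agrees with the known bits and guesses an unknown one. It fails with probability at least $1/2$, so its expected loss is at least $6$. It reveals at least one bit, and at most two in expectation.

In the last two cases, the expected loss is at least the expected sum of $\ell_v+2^{-|v|-1}$ over the newly revealed nodes.

Let $w_T$ minimize $\ell_v$ over $G_T$, with a fixed rule for ties. Let $n_T$ be $|G_T|$ plus the number of periods that revealed nothing, so that $n_T\ge\max\{T,|G_T|\}$. Count the nodes on the path to $w_T$ exactly. Count each other node, and each period that revealed nothing, at the lower rate $\ell_{w_T}$. The expected total loss is then at least
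$$
\mathbb E\big[\Gamma_{w_T}(n_T)+\tfrac12-2^{-|w_T|-1}\big].
$$

Put $Z_T=\Gamma_{w_T}(n_T)-L(T)\ge0$. Call the horizon $T$ *regular* if $|w_T|\ge0.9T$ and $|G_T|\le1.1T$. There is a constant $c>0$ such that, for large $T$,
$$
T\text{ is not regular}\quad\Longrightarrow\quad Z_T\ge cT/\log^2T. \tag{13}
$$
If $|G_T|>1.1T$, this follows from $Z_T\ge L(1.1T)-L(T)$. Suppose instead that $|w_T|<0.9T$. Since $h_i=o(t_i)$, some integer $z\in[0.9T,0.95T]$ is interior to none of the intervals. Concavity gives $\ell_{w_T}\ge L'(z)$, and we know $\Gamma_{w_T}(z)\ge L(z)$. Thus $Z_T\ge\psi(z,T)$, and (1) gives (13).

Consequently, for large $T$, every policy has expected total loss at least
$$
L(T)+\tfrac12+\tfrac12\mathbb EZ_T-2^{-0.9T}. \tag{14}
$$

**A randomized policy.** Descend one level per period, supply the known bits, and choose each label uniformly. The expected total loss is at most $\mathbb EW(T)+\frac12$.

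Outside the ranges $[t_i,2t_i]$, we have $W(T)=L(T)$. Within such a range, $W(T)$ exceeds $L(T)$ with probability at most $1/M_i$, and then by $O(d_i)$. The loss is therefore at most $L(T)+\frac12+o(T^\beta)$. By (14), this policy has gap $o(T^\beta)$. Comparing any policy $\pi$ with it gives
$$
16\,\Delta_\pi^T\ge\tfrac12\mathbb EZ_T-o(T^\beta). \tag{15}
$$

**Deterministic policies.** Let $g(T)=T^{(1+2\beta)/3}/\log^3T$, and suppose a deterministic policy has gap $O(g(T))$. Then $\mathbb EZ_T=O(g(T))$ by (15). By (13), horizon $T$ fails to be regular with probability $O(T^{-2(1-\beta)/3})$. So, for large $i$, the event $\mathcal B$ that every power of two $m\ge2s_i$ is regular has probability at least $1/2$.

Suppose $m\le T\le2m$, and both $m$ and $T$ are regular. The paths to $w_m$ and $w_T$ lie in $G_T$, so they share at least
$$
0.9m+0.9T-1.1T\ge m/2
$$
nodes. Apply this along successive powers of two. On $\mathcal B$, the nodes $w_T$ at all regular horizons $T\ge2s_i$ then have the same $i$-th label $J$.

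The label $J$ is determined by $H_{2s_i}$. Because the policy is deterministic, this history is determined by the list of bits revealed so far, in order. On $\mathcal B$, the list has length at most $2.2s_i$, so there are at most $2^{4s_i}$ possibilities. Some label $j$ therefore satisfies
$$
\mathbb P(\mathcal B,\ J=j)\ge2^{-4s_i-1}.
$$

Let $T$ be the midpoint of $I_{ij}$, and work on this event. If $T$ is regular, then every ray through $w_T$ has $i$-th label $j$, and (1) gives $Z_T\ge W(T)-L(T)\ge\kappa(2t_i)h_i^2/8$. If $T$ is not regular, then (13) applies. Either way, $Z_T$ is at least a constant multiple of $d_i$. Since $\log t_i\ge i\,2^{4s_i}$, there are constants $c',c''>0$ with
$$
\mathbb EZ_T\ge c'\,2^{-4s_i}d_i\ge c''\,i\,g(T).
$$
As $i\to\infty$, this contradicts $\mathbb EZ_T=O(g(T))$. ∎

### A.5 Proof of Theorem 5

**A replay inequality.** Let $t\le T$. After following a policy $\pi$ for $T$ periods, an agent can replay $A_t,\dots,A_{T-1}$. Each replay has the same expected reward as the original selection. Hence $V_*^{2T-t}\ge2V_\pi^T-V_\pi^t$, or equivalently
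$$
\Delta_\pi^t\le2\Delta_\pi^T+V_*^t+V_*^{2T-t}-2V_*^T .
$$
Taking $t=T-1$ and policies with $\Delta_\pi^T\to0$ shows that $V_*^T$ is convex in $T$. Its increments $v(t)=V_*^{t+1}-V_*^t$ are therefore nondecreasing. They are bounded because $V_*^T=O(T)$. For $0\le T-h\le t\le T$, we obtain
$$
\Delta_\pi^t\le2\Delta_\pi^T+h\big(v(T+h)-v(T-h)\big). \tag{16}
$$

**Checkpoints.** For $i\ge1$, put
$$
g_i=2^{i(1+2\beta)/3}\sqrt i,\qquad \sigma_i=v(2^{i+2})-v(2^i),
$$
so that $\sum_i\sigma_i<\infty$. Start from the interval $(2^i,2^{i+1}]$. Repeatedly bisect any interval $(T-h,T]$ for which $h>1$ and $h(v(T+h)-v(T-h))>g_i$. Let $\mathcal C_i$ be the set of right endpoints of the final intervals.

Over intervals of a given length $h$, the differences $v(T+h)-v(T-h)$ sum to at most $2\sigma_i$. So at most $\min\{2^i/h,\ 2h\sigma_i/g_i\}$ of them are bisected. Summing over powers of two $h$ gives
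$$
|\mathcal C_i|=O\big(1+\sqrt{2^i\sigma_i/g_i}\big).
$$
By (16), every policy satisfies
$$
\max_{2^i<t\le2^{i+1}}\Delta_\pi^t\le g_i+2\max_{T\in\mathcal C_i}\Delta_\pi^T. \tag{17}
$$

**Fixing the seed.** Let $\pi$ have gap $O(T^\beta)$. By the Cauchy–Schwarz inequality,
$$
\sum_i\sum_{T\in\mathcal C_i}\frac{\Delta_\pi^T}{g_i}\le C\sum_i\Big(2^{-i(1-\beta)/3}+\sqrt{\sigma_i}\;i^{-3/4}\Big)<\infty .
$$
For almost every value of its seed, $\pi$ becomes a deterministic policy with integrable rewards. The gaps of these policies are nonnegative and average to $\Delta_\pi^T$. The double sum is therefore finite for at least one of them. That policy has gap $O(g_i)$ on $\mathcal C_i$, and by (17) throughout $(2^i,2^{i+1}]$. ∎
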